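# Optimality Testing via Stein's Identity in Black-Box Problems: A Chebyshev Staircase

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many noisy zeroth-order (ZO) queries are needed to decide whether a given point is nearly optimal. The loss is strongly convex on $\mathbb R^d$, with condition number $\kappa$ and Hölder smoothness $\beta>2$. The task is to distinguish an optimality gap below $\varepsilon$ from one above $\rho\varepsilon$. With $p=\beta/(\beta-1)$, the query complexity is

$$\Theta\big(d\,\varepsilon^{-p}+d^{2-1/k}\varepsilon^{-p/k}\big),\qquad k=\left\lceil\frac{\operatorname{artanh}\rho^{-1/2}}{\operatorname{artanh}\kappa^{-1/2}}\right\rceil,$$

whenever the quotient is not an integer. As the tolerance $\rho$ tightens, the exponent of $d$ jumps through $1,\frac32,\frac53,\frac74,\dots$, whereas finding an $\varepsilon$-optimal point costs $d^2\varepsilon^{-p}$. With exact function values the complexity is $\Theta(d^{1-1/k})$. Stein's identity yields both the optimal test and the lower bound, which covers all randomized adaptive methods.

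**Keywords:** stochastic optimization; stopping rules; Hessian estimation; Stein's identity; query complexity

## 1. Introduction

Stochastic approximation (SA) minimizes a loss $f:\mathbb R^d\to\mathbb R$ that is accessible only through noisy values $F(\theta,\omega)$. Since these ZO queries are expensive, the experimenter has to decide when the current iterate is good enough. Translate that iterate to the origin and write

$$\Delta=f(0)-\min_\theta f(\theta),\qquad g=\nabla f(0),\qquad H=\nabla^2f(0).$$

Given an accuracy $\varepsilon>0$ and a tolerance $\rho>1$, a test makes queries and returns *stop* or *continue*. It is *valid* on a class of losses if, for every loss in the class,

$$\Delta\le\varepsilon\ \Rightarrow\ \mathbb P(\text{stop})\ge\tfrac23,\qquad \Delta\ge\rho\varepsilon\ \Rightarrow\ \mathbb P(\text{stop})\le\tfrac13. \tag{1}$$

We seek the smallest number of queries made by a valid test.

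### 1.1 Why Does Stopping Involve the Hessian?

If $I\preceq\nabla^2f\preceq\kappa I$, then

$$\|g\|^2/(2\kappa)\le\Delta\le\|g\|^2/2. \tag{2}$$

An estimate of $\|g\|$ therefore settles (1) only when $\rho>\kappa$, which is of little use for an ill-conditioned loss. Near the minimizer, the gap is close to half the squared Newton decrement,

$$\Delta_0=\tfrac12\,g^TH^{-1}g .$$

Second-order SA (Spall, 2000; Zhu, 2021) deals with ill-conditioning by estimating all of $H$, and Zhu (2021) derives the estimator from Stein's identity. Problem (1) asks for a single number involving $H$. We show that this number can be approximated with too few queries to learn $H$, or even the direction of $g$, and we find exactly how the cost depends on the quality of the approximation.

### 1.2 Perspectives on Randomness and Queries

**Noisy values.** Each query returns the loss plus fresh additive noise, as in the data-stream setting. Every scalar answer counts as one query.

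**Exact values.** We also treat the noiseless oracle, which describes a deterministic simulator.

In both settings a test may be randomized, may query anywhere in $\mathbb R^d$, and may choose each query from all earlier answers. Its budget is a fixed cap on the number of queries.

### 1.3 Prior Work on Optimizing and Testing with ZO Queries

**Cost of optimization.** The accuracy exponent $p=\beta/(\beta-1)$ goes back to Fabian (1967) and Polyak and Tsybakov (1990). Akhavan et al. (2024) find an $\varepsilon$-optimal point with $O(d^2\varepsilon^{-p})$ queries. Zhang et al. (2026) and Loginov et al. (2026) prove matching lower bounds. We use the radial cutoff of Zhang et al. to localize a gradient perturbation.

**Assessing a solution.** Akhavan et al. (2020) estimate $\min f$ by running an optimizer, so their bound includes the cost of optimization. The gap estimators of Bayraksan and Morton (2006) solve sampled problems. Certified Lipschitz optimization (Bachoc et al., 2021; Zhao, 2026) concerns nonconvex losses, with worst-case costs exponential in $d$. We know of no earlier determination of the dimension dependence of (1).

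**Moments and polynomials.** Bounding $g^TH^{-1}g$ through the moments $g^TH^jg$ is classical (Golub and Meurant, 2010). So is the duality between polynomial approximation and moment matching (Lepski et al., 1999).

The closest statistical work is Kong and Valiant (2018). They estimate the residual variance of a linear regression from fewer than $d$ i.i.d. samples, by combining polynomial approximation with moment estimators whose sample sizes have the form $d^{1-1/j}$. They also prove lower bounds for i.i.d. data. Our test follows their plan. In our setting, however, the loss is not quadratic, the queries must be designed, and the lower bound must allow adaptive designs.

**Adaptive lower bounds.** Bansal and Sinha (2021) obtain the exponent $1-1/k$ for the $k$-Forrelation problem of quantum query complexity. They combine Gaussian interpolation and integration by parts with the Fourier bounds for decision trees of Sherstov et al. (2021). Our lower bound has the same outline, with Lemma 4 in place of the Fourier bound.

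### 1.4 Overview and Contribution

Sect. 2 develops the test, Sect. 3 states the guarantees and lower bounds, and Sect. 4 concludes. All proofs are in Appendix A. Define $\rho_0=\infty$ and

$$\rho_k=\rho_k(\kappa)=\coth^2\!\big(k\operatorname{artanh}\kappa^{-1/2}\big),\qquad k\ge1. \tag{3}$$

Thus $\rho_1=\kappa$, the number $\rho_2=(\kappa+1)^2/(4\kappa)$ is the Kantorovich constant, and $\rho_k\downarrow1$. Our results are as follows.

1. For $\rho_k<\rho<\rho_{k-1}$, the complexity of (1) is $\Theta(d\varepsilon^{-p}+d^{2-1/k}\varepsilon^{-p/k})$. The bounds match jointly in $d$ and $\varepsilon$, without logarithmic factors (Theorem 1).
2. With exact values, the same thresholds give complexity $\Theta(d^{1-1/k})$. In high dimension this is less than the cost of one finite-difference gradient (Theorem 2).
3. Without a modulus of continuity for the Hessian, every tolerance $\rho<\kappa$ requires $\Omega(d^2\varepsilon^{-2})$ noisy queries, the full cost of optimization (Theorem 3).
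4. The main tool is a dimension-free bound on the derivatives of the smoothed stopping probability of any adaptive linear test (Lemma 4).

## 2. Motivation, Description, and Implementation

### 2.1 Stein's Identity Motivates the Moment Estimators

We use two standard facts.

**Proposition 1** (Stein, 1981; Boucheron et al., 2013, Ch. 3). *Let $u\sim\mathrm N(0,s^2I)$, and let $\psi$ be locally Lipschitz with polynomially bounded gradient. Then*

$$\mathbb E[\psi(u)u]=s^2\,\mathbb E\nabla\psi(u),\qquad \operatorname{Var}\psi(u)\le s^2\,\mathbb E\|\nabla\psi(u)\|^2 .$$

These are Stein's identity and the Gaussian Poincaré inequality. For odd $\psi$, the latter bounds $\mathbb E\psi(u)^2$.

Put $m_j=g^TH^jg$. The next lemma says that $m_0,\dots,m_{k-1}$ determine $\Delta_0$ up to the factor $\rho_k$, and no better. Let $T_k$ be the Chebyshev polynomial of the first kind.

**Lemma 1** (What $k$ Moments Determine). *For $k\ge1$ and $0<\lambda_-<\lambda_+$, put*

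$$\tau=1\Big/T_k\Big(\frac{\lambda_++\lambda_-}{\lambda_+-\lambda_-}\Big),\qquad \pi(\lambda)=\frac1\lambda\Big[1-\tau\,T_k\Big(\frac{\lambda_++\lambda_--2\lambda}{\lambda_+-\lambda_-}\Big)\Big].$$

*(i) The function $\pi$ is a polynomial of degree $k-1$, and $|\lambda\pi(\lambda)-1|\le\tau$ on $[\lambda_-,\lambda_+]$. Moreover, $(1+\tau)/(1-\tau)=\rho_k(\lambda_+/\lambda_-)$.*

*(ii) There are nodes $\lambda_0<\dots<\lambda_k$ in $[\lambda_-,\lambda_+]$ and weights $\alpha_i>0$ with*

$$\sum_i(-1)^i\alpha_i\lambda_i^j=0\quad(0\le j<k),\qquad \sum_{i\text{ even}}\frac{\alpha_i}{\lambda_i}=\rho_k(\lambda_+/\lambda_-)\sum_{i\text{ odd}}\frac{\alpha_i}{\lambda_i}.$$

To estimate the moments, let $q=\lceil\beta\rceil-1$ and $\nu=\min\{1,\beta-2\}$. Let $\ell_1,\dots,\ell_q$ solve the Vandermonde system $\sum_i\ell_i\,i=1$ and $\sum_i\ell_i\,i^l=0$ for $2\le l\le q$. For differencing stepsizes $h,r>0$, define

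$$D_1(w)=\frac1{2h}\sum_{i=1}^q\ell_i\,[f(ihw)-f(-ihw)],\qquad D_2(w,u)=\frac1{4r^2}\sum_{e,e'=\pm1}ee'f\big(r(ew+e'u)\big).$$

They approximate $g^Tw$ and $w^THu$. Stein's identity converts them into a gradient and a Hessian–vector product.

**Lemma 2** (Stein-Based Probes). *Assume A.1–A.2 of Sect. 3.1, and let $u\sim\mathrm N(0,I/d)$.*

*(i) $\|\nabla^2f(\theta)-H\|\le C\|\theta\|^\nu$ and $|\Delta-\Delta_0|\le C\|g\|^{2+\nu}$.*

*(ii) $\|\nabla D_1(w)-g\|\le C(h\|w\|)^{\beta-1}$. The vector $\bar g=d\,\mathbb E[D_1(u)u]$ satisfies $\|\bar g-g\|\le Ch^{\beta-1}$.*

*(iii) The map $\Psi(w)=d\,\mathbb E[D_2(w,u)u]$ is odd, $\|\nabla\Psi\|\le\kappa$, and $\|\nabla\Psi(w)-H\|\le Cr^\nu(1+\|w\|)$.*

### 2.2 Algorithmic Form

Let $\hat D_1,\hat D_2$ be these differences computed from fresh noisy values. Let $\bar D_1(w)$ be the average of $n$ fresh copies of $\hat D_1(w)$. With independent perturbations $u_{jl}\sim\mathrm N(0,I/d)$, compute

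$$x_0=\frac{a_0d}{n}\sum_{l=1}^n\hat D_1(u_{0l})\,u_{0l},\qquad x_j=\frac{ad}{n}\sum_{l=1}^n\hat D_2(x_{j-1},u_{jl})\,u_{jl},\qquad \hat m_j=\frac{\bar D_1(x_j)}{a_0a^j}. \tag{4}$$

Write $\gamma=\sqrt\varepsilon\le1$ and $Q=d\varepsilon^p$. For a small constant $\eta\in(0,1)$, the parameters are

$$\begin{gathered}h=(\eta\gamma)^{1/(\beta-1)},\qquad r=\eta^{1/\nu},\qquad a=\min\{1,Q^{-1/(2k)}\},\\ a_0=\frac1{\gamma\sqrt d\,a^{k-1}},\qquad n=\Big\lceil\frac{d^2}{\eta^2}\max\Big\{\frac{a_0^2}{h^2},\frac{a^2}{r^4}\Big\}\Big\rceil .\end{gathered} \tag{5}$$

In high dimension, $x_j$ consists almost entirely of noise, with a small drift close to $a_0a^jH^jg$. The noise is spread over $d$ directions, while the read-out $\bar D_1(x_j)$ essentially sees only the direction of $g$. This gains a factor $\sqrt d$, which the $k$ stages share. That sharing is the source of the exponent $1/k$.

### 2.3 Implementation Aspects

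Take $\tau$ and $\pi(\lambda)=\sum_{j<k}\pi_j\lambda^j$ from Lemma 1 for the interval $[1,\kappa]$.

> **Algorithm 1: ZO Optimality Test Using Normal Perturbations**
>
> **Input:** $\varepsilon$, $\rho$, the least $k$ with $\rho_k<\rho$, and the parameters (5).
>
> 1. **Screen.** Draw $u\sim\mathrm N(0,I/d)$. If $\sqrt d\,|\bar D_1(u)|>6\sqrt{\kappa\varepsilon}$, return *continue*.
> 2. **Estimate** $\hat m_0,\dots,\hat m_{k-1}$ by (4).
> 3. **Combine** them into $\hat\Delta=\frac12\sum_{j<k}\pi_j\hat m_j$.
>
> **Output:** *stop* if $\hat\Delta\le\frac\varepsilon2[(1+\tau)+\rho(1-\tau)]$, and *continue* otherwise.

**Storage and arithmetic.** No matrix is stored or inverted. The test uses $O(d)$ memory and $O(d)$ operations per query.

**Repeated use.** A majority vote over $O(\log(1/\delta))$ runs reduces the error probability to $\delta$. The test can thus be applied at successive checkpoints of any SA recursion, with summable error probabilities.

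### 2.4 Notation Conventions

**Norms.** The symbol $\|\cdot\|$ is the Euclidean norm of a vector, or the operator norm of a matrix or multilinear form. On $\mathcal E=\mathbb R^d\times\mathbb R^{d\times d}$ and its complexification, $|\cdot|$ is the Euclidean norm of all entries. For $z\in\mathcal E$, the vector component is $z^b$.

**Differential operators.** For a polynomial $P$ on $\mathcal E$, the operator $P(\partial)$ replaces each variable by the corresponding partial derivative.

**Constants.** The positive constants $c,C$ may change from line to line. They depend only on $\beta,L,\kappa,\rho,\sigma$, and never on $d$ or $\varepsilon$. Until $\eta$ is fixed, they do not depend on $\eta$ either.

## 3. Complexity Theory

### 3.1 Model Assumptions

**Assumption A.1** (Curvature). *The loss is $C^2$, and $I\preceq\nabla^2f(\theta)\preceq\kappa I$ for all $\theta$, where $\kappa>1$.*

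**Assumption A.2** (Smoothness). *For given $\beta>2$ and $L>0$, the loss is $C^q$ and*

$$\|\nabla^qf(\theta)-\nabla^qf(\theta')\|\le L\|\theta-\theta'\|^{\beta-q}\quad\text{for all }\theta,\theta'.$$

**Assumption A.3** (Noisy ZO Queries). *The $t$th query $\theta_t$ returns $f(\theta_t)+\xi_t$. The $\xi_t$ are i.i.d. with mean zero and variance $\sigma^2$, and are independent of the test's randomization.*

**Comments on assumptions.** Let $\mathcal F$ be the class defined by A.1–A.2. Its curvature and smoothness conditions are those of the optimization bounds in Sect. 1.3. The Lipschitz third derivative assumed by Zhu (2021) corresponds to $\beta=4$. Rescaling $f$ accommodates any other strong convexity constant.

### 3.2 Accuracy of the Moment Estimates

For a nonquadratic loss, the nonlinear part of $\Psi$ acts on noise that is much larger than the drift of interest. Because $\Psi$ and $D_1$ are odd, the resulting error is centered, and the Poincaré inequality controls it.

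**Lemma 3** (Error in the Moment Estimates). *Assume A.1–A.3 and $\|g\|\le100\sqrt{\kappa\varepsilon}$. With probability at least $0.9$, the estimates (4) satisfy $|\hat m_j-m_j|\le C\eta\varepsilon$ for all $j<k$.*

### 3.3 Limits of Adaptive Queries

Consider an unknown $\Theta\in\mathcal E$. A *linear test* chooses $\Gamma_1,\dots,\Gamma_n\in\mathcal E$ adaptively and observes $\langle\Gamma_t,\Theta\rangle+\xi_t$, with independent $\xi_t\sim\mathrm N(0,\sigma^2)$ and $\sigma\ge0$. Let $\phi(\Theta)$ be its stopping probability. For $\varsigma>0$ and a standard Gaussian $W\in\mathcal E$, put

$$\Phi(\Theta)=\mathbb E\,\phi(\Theta+\varsigma W).$$

The test has *information budget* $(s_1,s)$ if either $n\le\min\{s_1,s\}$, or $\sigma>0$ and every run satisfies

$$\varsigma^2\sum_t|\Gamma_t^b|^2\le\sigma^2s_1,\qquad \varsigma^2\sum_t|\Gamma_t|^2\le\sigma^2s .$$

**Lemma 4** (Derivatives of the Stopping Probability). *Let $i\in\{0,1\}$, $j\ge1$ and $m=i+j+1$. Let $P$ be a real homogeneous polynomial of degree $m$ with $|\nabla P(z)|\le|z^b|^i|z|^j$ for all complex $z$. Every linear test with information budget $(s_1,s)$ satisfies*

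$$\sup_\Theta|P(\partial)\Phi(\Theta)|\le\varsigma^{-m}(4s_1+16)^{i/2}(4s+16j)^{j/2}.$$

The budget appears with total power $(m-1)/2$ rather than $m/2$. This saving makes the lower bound match the upper bound.

### 3.4 Query Complexity

Let $N_\sigma(d,\varepsilon)$ be the smallest budget of a test that is valid on $\mathcal F$ under $\mathrm N(0,\sigma^2)$ noise.

**Theorem 1** (Noisy Values). *Fix $\beta>2$, $L,\sigma>0$, $\kappa>1$, $k\ge1$ and $\rho\in(\rho_k,\rho_{k-1})$. There are $\varepsilon_0,c,C>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

$$c\le\frac{N_\sigma(d,\varepsilon)}{d\,\varepsilon^{-p}+d^{2-1/k}\varepsilon^{-p/k}}\le C .$$

*Algorithm 1 attains the upper bound for every noise distribution allowed by A.3.*

**Theorem 2** (Exact Values). *Fix $\beta,L,\kappa,k,\rho$ as in Theorem 1. There are $\varepsilon_0,c,C>0$ such that, for all $d\ge1$ and $0<\varepsilon\le\varepsilon_0$,*

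$$c\,d^{1-1/k}\le N_0(d,\varepsilon)\le C\,d^{1-1/k}.$$

**Theorem 3** (No Staircase without A.2). *Fix $1<\rho<\kappa$. There are $c,d_0>0$, depending only on $\kappa$ and $\rho$, with the following property. For $d\ge d_0$ and $\varepsilon,\sigma>0$, every test that is valid on all losses satisfying A.1, under $\mathrm N(0,\sigma^2)$ noise, needs at least $c\,\sigma^2d^2\varepsilon^{-2}$ queries.*

### 3.5 Comparison with Optimization

Table 1 evaluates (3) for $\kappa=100$.

| Tolerance $\rho$ | Moments $k$ | Noisy queries | Exact queries |
|---|---|---|---|
| above $100$ | 1 | $d$ | $1$ |
| $25.50$ to $100$ | 2 | $d^{3/2}$ | $d^{1/2}$ |
| $11.71$ to $25.50$ | 3 | $d^{5/3}$ | $d^{2/3}$ |
| $6.89$ to $11.71$ | 4 | $d^{7/4}$ | $d^{3/4}$ |
| $2$ | 9 | $d^{17/9}$ | $d^{8/9}$ |

*Table 1: Order of the query complexity at fixed small $\varepsilon$, with rounded thresholds.*

For every fixed $\kappa$ and $\rho$, testing costs at most a fraction $O(d^{-1/k})$ of the optimization budget $d^2\varepsilon^{-p}$. However, $k\sim\sqrt\kappa\operatorname{artanh}\rho^{-1/2}$ as $\kappa\to\infty$, so no exponent below $2$ serves all condition numbers. The familiar iteration count of Chebyshev acceleration appears here in the exponent of the dimension.

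The second term in Theorem 1 is the price of not knowing the Hessian. If $H$ were known, estimating $m_0$ for $\theta\mapsto f(H^{-1/2}\theta)$ would give $\Delta_0$ with $O(d\varepsilon^{-p})$ queries. For $k\ge2$, the second term dominates exactly when $\varepsilon>d^{-1/p}$.

## 4. Summary and Concluding Remarks

The cost of deciding whether to stop is governed by the number of moments $g^TH^jg$ that the tolerance requires. At fixed small $\varepsilon$, the first $k$ moments cost $d^{2-1/k}$ noisy queries, and no adaptive test can avoid that cost.

Several questions remain. The theorems do not settle the boundary cases $\rho=\rho_k$. We have not tracked the constants as $\kappa$ grows or as $\rho$ approaches a threshold, and we make no claim about practical performance at moderate $d$. The upper bound uses noise whose law does not depend on the query, so mini-batch noise needs a separate analysis.

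## Appendix A. Supplementary Proofs

### Proof of Lemma 1

(i) The bracket defining $\pi$ vanishes at $\lambda=0$, and $|T_k|\le1$ on $[-1,1]$. Put $x=\operatorname{artanh}\sqrt{\lambda_-/\lambda_+}$. Then $(\lambda_++\lambda_-)/(\lambda_+-\lambda_-)=\cosh2x$. Hence $1/\tau=\cosh2kx$ and $(1+\tau)/(1-\tau)=\coth^2kx$.

(ii) Take the $k+1$ extremal points of the rescaled $T_k$, so that $\lambda_i\pi(\lambda_i)=1-(-1)^i\tau$. Let $\alpha_i=\prod_{l\ne i}|\lambda_i-\lambda_l|^{-1}$. Up to sign, $\sum_i(-1)^i\alpha_iP(\lambda_i)$ is the $k$th divided difference of $P$, so it vanishes when $\deg P<k$. Taking $P=\pi$ gives

$$(1-\tau)\sum_{i\text{ even}}\alpha_i/\lambda_i=(1+\tau)\sum_{i\text{ odd}}\alpha_i/\lambda_i .\qquad∎$$

### Proof of Lemma 2

(i) For $\beta\le3$, the first bound is A.2. For $\beta>3$, fix unit vectors $v,w$ and consider $t\mapsto v^T\nabla^2f(\theta+tw)v$. By A.1–A.2, its Taylor polynomial of degree $q-2$ is bounded by $\kappa+L$ on $[0,1]$. Its linear coefficient is therefore at most $C$ in absolute value, so $\nabla^2f$ is $C$-Lipschitz.

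Both $f$ and its quadratic Taylor model at $0$ are minimized in the ball of radius $\|g\|$. They differ there by at most $C\|g\|^{2+\nu}$, which gives the second bound.

(ii) We have

$$\nabla D_1(w)=\tfrac12\sum_i\ell_i\,i\,[\nabla f(ihw)+\nabla f(-ihw)].$$

Expand $\nabla f$ at $0$ to degree $q-1$. The weights keep the constant term and cancel the others. The remainder is at most $C(h\|w\|)^{\beta-1}$. Stein's identity gives $\bar g=\mathbb E\nabla D_1(u)$, and each moment of $\|u\|$ is bounded uniformly in $d$.

(iii) The function $D_2$ is odd in each argument, and

$$\nabla_w\nabla_uD_2(w,u)=\tfrac14\sum_{e,e'}\nabla^2f\big(r(ew+e'u)\big). \tag{6}$$

Stein's identity gives $\Psi(w)=\mathbb E\nabla_uD_2(w,u)$, so $\nabla\Psi(w)$ is the expectation of (6). Now apply A.1 and (i). ∎

### Proof of Lemma 3

**Decomposition.** The choices (5) give $a\le1$ and $a_0\gamma\le1$, because $Q\le d$. They also give

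$$a_0a^j\ge\frac1{\gamma\sqrt d}\quad(j<k),\qquad n\ge\frac{d}{\eta^2\gamma^2h^2}. \tag{7}$$

Write

$$x_0=a_0\bar g+e_0+\zeta_0,\qquad x_j=a\Psi(x_{j-1})+e_j+\zeta_j,$$

where $\zeta_j$ collects the observation noise and $e_j$ is the sampling error of the noiseless average.

Given all the noise values $\xi_t$, the $\zeta_j$ are independent $\mathrm N(0,\sigma_j^2I/d)$ vectors. By (5),

$$\mathbb E\sigma_0^2\le\frac{Ca_0^2d^2}{nh^2}\le C\eta^2,\qquad \mathbb E\sigma_j^2\le\frac{Ca^2d^2}{nr^4}\le C\eta^2\quad(j\ge1).$$

The read-out error $\bar D_1(x_j)-D_1(x_j)$ depends only on the noise values. By (7), its variance is at most $C\eta^2\gamma^2/d$. With probability $0.99$, all $\sigma_j$ are at most $C\eta$ and all read-out errors are at most $C\eta\gamma/\sqrt d$ in absolute value. Condition on noise values in this event.

**Sampling errors.** Suppose $\psi$ is odd and $\|\nabla\psi(u)\|\le B(1+\|u\|)^{\beta-1}$. The Poincaré inequality for the odd function $\psi(u)\|u\|$ gives

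$$\mathbb E\|d\,\psi(u)u\|^2\le CB^2d .$$

This applies to $D_1$ with $B=C\gamma$, by Lemma 2(ii). It applies to $D_2(w,\cdot)$ with $B=\kappa\|w\|$, by (6). Hence

$$\mathbb E\|e_0\|^2\le\frac{Ca_0^2\gamma^2d}n\le\frac{C\eta^2}d,\qquad \mathbb E\|e_j\|^2\le\frac{C\eta^2}d\,\mathbb E\|x_{j-1}\|^2 .$$

Induction gives $\mathbb E\|x_j\|^2\le C$ and $\mathbb E\|e_j\|^2\le C\eta^2/d$ for all $j<k$.

For $t\in[0,1]$, define the recursion without sampling errors:

$$y_0(t)=ta_0\bar g+\zeta_0,\qquad y_j(t)=a\Psi(y_{j-1}(t))+\zeta_j .$$

Then $1+\|y_j(t)\|\le R$, where $R=C(1+\sum_i\|\zeta_i\|)$ has bounded moments. Since $\Psi$ is $\kappa$-Lipschitz, $\mathbb E\|x_j-y_j(1)\|^2\le C\eta^2/d$. Also $\|\nabla D_1(w)\|\le C\gamma(1+\|w\|)^{\beta-1}$. Markov's inequality therefore shows that, with probability $0.99$,

$$|D_1(x_j)-D_1(y_j(1))|\le C\eta\gamma/\sqrt d\qquad(j<k). \tag{8}$$

**Noise.** The variable $D_1(y_j(0))$ is an odd function of $(\zeta_0,\dots,\zeta_j)$, with gradient of norm at most $C\gamma R^{\beta-1}$. By the Poincaré inequality,

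$$\mathbb E\,D_1(y_j(0))^2\le C\eta^2\gamma^2/d . \tag{9}$$

**Drift.** The chain rule gives

$$\frac{\mathrm d}{\mathrm dt}D_1(y_j(t))=a_0a^j\,\nabla D_1(y_j)^T\,\nabla\Psi(y_{j-1})\cdots\nabla\Psi(y_0)\,\bar g .$$

By Lemma 2, the two outer factors are within $C\eta\gamma R^{\beta-1}$ of $g$. Each Jacobian has norm at most $\kappa$ and is within $C\eta R$ of $H$. Integrating over $t$ gives

$$|D_1(y_j(1))-D_1(y_j(0))-a_0a^jm_j|\le Ca_0a^j\eta\gamma^2R^\beta. \tag{10}$$

Apply Markov's inequality to (9) and (10), add (8) and the read-out error, and divide by $a_0a^j$. By (7), every resulting term is at most $C\eta\gamma^2$. For large enough $C$, the total failure probability is below $0.1$. ∎

### Proof of Lemma 4

**Step 1: Stein's identity of order $m$.** For a positive semidefinite operator $\Pi$ on $\mathcal E$, put

$$P_\Pi(x)=\mathbb E\,P(x+\mathrm iY)=\exp\big(-\tfrac12\operatorname{tr}(\Pi\nabla^2)\big)P(x),\qquad Y\sim\mathrm N(0,\Pi).$$

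The polynomial $P_I$ replaces each monomial of $P$ by the corresponding product of Hermite polynomials. Differentiating the Gaussian density in the definition of $\Phi$ therefore gives

$$P(\partial)\Phi(\Theta)=\varsigma^{-m}\,\mathbb E\big[\mathbf 1_{\text{stop}}\,P_I(W)\big], \tag{11}$$

where $\Theta$ is fixed and the test is run on $\Theta+\varsigma W$.

**Step 2: The posterior.** Given the test's random seed and its first $t$ answers, $W$ has law $\mathrm N(X_t,I-\Pi_t)$. Starting from $X_0=0$ and $\Pi_0=0$, Gaussian conditioning gives

$$X_t=X_{t-1}+K_t\epsilon_t,\qquad \Pi_t=\Pi_{t-1}+K_tK_t^T,\qquad K_t=\frac{\varsigma(I-\Pi_{t-1})\Gamma_t}{\sqrt{\sigma^2+\varsigma^2\langle\Gamma_t,(I-\Pi_{t-1})\Gamma_t\rangle}} .$$

The innovation $\epsilon_t$ is standard normal and independent of the past. If the denominator vanishes, set $K_t=0$ and draw $\epsilon_t$ independently.

We have $0\preceq\Pi_t\preceq I$ and $\operatorname{rank}\Pi_n\le n$. When $\sigma>0$, we also have $I-\Pi_n=(I+\mathcal I)^{-1}$ with $\mathcal I=\varsigma^2\sigma^{-2}\sum_t\Gamma_t\Gamma_t^T$, so $\Pi_n\preceq\mathcal I$. Under either form of the budget, $\operatorname{tr}\Pi_n\le s$, and the vector block of $\Pi_n$ has trace at most $s_1$.

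Averaging $P_I$ over the posterior applies $\exp(\frac12\operatorname{tr}((I-\Pi_n)\nabla^2))$ to it. The conditional expectation of $P_I(W)$ is thus $P_{\Pi_n}(X_n)$. By (11),

$$|P(\partial)\Phi(\Theta)|^2\le\varsigma^{-2m}\,\mathbb E\,P_{\Pi_n}(X_n)^2. \tag{12}$$

**Step 3: A Poincaré inequality under adaptivity.** The answers can be reconstructed from the seed and the innovations. We may therefore realize $\epsilon_t=B_t-B_{t-1}$ for a Brownian motion $B$ independent of the seed. As in stochastic localization (Eldan, 2013), pass to continuous time:

$$\mathrm dX_t=K_{\lceil t\rceil}\,\mathrm dB_t,\qquad \mathrm d\Pi_t=K_{\lceil t\rceil}K_{\lceil t\rceil}^T\,\mathrm dt .$$

Put $M_t=P_{\Pi_t}(X_t)$ and $G_t=(\nabla P)_{\Pi_t}(X_t)$. In Itô's formula, the derivative in $\Pi$ cancels the second-order term. All moments are finite because $|K_t|\le1$. Hence $M$ and $G$ are martingales, with $M_0=0$ and $\mathrm dM_t=\langle G_t,K_{\lceil t\rceil}\rangle\,\mathrm dB_t$.

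Write $\mathrm dG_t=V_t\,\mathrm dB_t$. Itô's formula for $\langle G_t,(I-\Pi_t)G_t\rangle$ gives

$$\begin{aligned}0&\le\mathbb E\langle G_n,(I-\Pi_n)G_n\rangle\\&=|G_0|^2+\mathbb E\int_0^n\langle V_t,(I-\Pi_t)V_t\rangle\,\mathrm dt-\mathbb E\int_0^n\langle G_t,K_{\lceil t\rceil}\rangle^2\,\mathrm dt\\&\le\mathbb E|G_n|^2-\mathbb EM_n^2 .\end{aligned}$$

Let $Z=X_n+\mathrm iY$, where $Y$ is conditionally $\mathrm N(0,\Pi_n)$. By Jensen's inequality,

$$\mathbb EM_n^2\le\mathbb E|G_n|^2\le\mathbb E|\nabla P(Z)|^2\le\mathbb E\,|Z^b|^{2i}|Z|^{2j}. \tag{13}$$

**Step 4: Moments.** We use the method of mixtures (de la Peña et al., 2004). For each fixed $y\in\mathcal E$,

$$\mathbb E\exp\big(\langle y,X_n\rangle-\tfrac12\langle y,\Pi_ny\rangle\big)=1 .$$

Integrating over a standard Gaussian $y$ gives

$$\mathbb E\Big[\det(I+\Pi_n)^{-1/2}\exp\big(\tfrac12\langle X_n,(I+\Pi_n)^{-1}X_n\rangle\big)\Big]=1 .$$

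Since $\det(I+\Pi_n)\le e^s$ and $\Pi_n\preceq I$, it follows that $\mathbb Ee^{|X_n|^2/4}\le e^{s/2}$. Consequently,

$$\mathbb P(|X_n|^2>2s+4x)\le e^{-x}\qquad(x\ge0). \tag{14}$$

Thus $|X_n|^2$ has $L^l$ norm at most $2s+4l$ for every integer $l\ge1$. The same argument applies to $Y$, and to the vector components with $s_1$ in place of $s$.

Hence $|Z^b|^2$ has $L^2$ norm at most $4s_1+16$, and $|Z|^2$ has $L^{2j}$ norm at most $4s+16j$. Apply Cauchy–Schwarz in (13) and substitute into (12). ∎

### Proof of Theorem 1: upper bound

Algorithm 1 makes at most $Cn$ queries. Since $\gamma^2h^2=\eta^{2/(\beta-1)}\varepsilon^p$, the choices (5) with fixed $\eta$ give

$$n=O\big(d^2\max\{Q^{-1},Q^{-1/k}\}\big),$$

which is the claimed order.

Consider the screening step. Apply the Poincaré inequality to the odd function $D_1(u)-g^Tu$, and use Lemma 2(ii) and (7). This shows that $\sqrt d\,\bar D_1(u)$ is an $\mathrm N(0,\|g\|^2)$ variable plus an error with second moment at most $C\eta^2\varepsilon$. For small $\eta$, the error is at most $\gamma$ in absolute value with probability $0.99$. There are two consequences.

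- If $\Delta\le\varepsilon$, then $\|g\|\le\sqrt{2\kappa\varepsilon}$ by (2), and the screening is passed with probability at least $0.98$.
- If $\|g\|>100\sqrt{\kappa\varepsilon}$, then $\Delta>\varepsilon$, and the screening returns *continue* with probability at least $0.9$.

When $\|g\|\le100\sqrt{\kappa\varepsilon}$, Lemmas 1(i), 2(i) and 3 give, with probability at least $0.9$,

$$|\hat\Delta-\Delta|\le\tau\Delta+C(\eta+\varepsilon^{\nu/2})\varepsilon .$$

The condition $\rho>\rho_k$ says that $\rho(1-\tau)>1+\tau$. Choose $\eta$ and $\varepsilon_0$ so that $C(\eta+\varepsilon_0^{\nu/2})$ is less than half the difference between these two numbers. Then (1) holds. ∎

### Proof of Theorem 1: lower bound

**Step 1: A linear family of losses.** Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For large constants $C_1,r_0,\Lambda\ge1$, put

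$$h_0=(C_1\gamma)^{1/(\beta-1)},\qquad \chi_1(\theta)=\chi\big(\|\theta\|^2/h_0^2\big),\qquad \chi_2(\theta)=\chi\big(\Lambda^{-1}\log(\|\theta\|^2/r_0^2)\big),$$

with $\chi_2(0)=1$. Let $\bar\lambda=(1+\kappa)/2$. For $\Theta=(b,A)\in\mathcal E$, define

$$f_\Theta(\theta)=\tfrac{\bar\lambda}2\|\theta\|^2+\gamma\,\chi_1(\theta)\,b^T\theta+\tfrac12\chi_2(\theta)\,\theta^TA\theta. \tag{15}$$

At the origin, $g=\gamma b$ and $H=\bar\lambda I+(A+A^T)/2$.

We claim that, for any $B>0$ and $0<\mu<(\kappa-1)/2$, the constants can be chosen so that, for all small $\varepsilon$,

$$\|b\|\le B\ \text{ and }\ (1+\mu)I\preceq H\preceq(\kappa-\mu)I\quad\Longrightarrow\quad f_\Theta\in\mathcal F. \tag{16}$$

The derivatives of $\|\theta\|^2$ have norms $2\|\theta\|,2,0,\dots$, so the chain and product rules give bounds independent of $d$. The second term of (15) has $l$th derivative of norm at most $C_lB\gamma h_0^{1-l}$. For $l\ge1$, the derivative $\nabla^l\chi_2$ vanishes on $\|\theta\|\le r_0$ and has norm at most $C_l\Lambda^{-1}\|\theta\|^{-l}$. Hence the third term of (15) has $l$th derivative of norm at most $C_l\kappa r_0^{2-l}$ for $l\ge2$, and

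$$\big\|\nabla^2f_\Theta-[(1-\chi_2)\bar\lambda I+\chi_2H]\big\|\le C(\kappa/\Lambda+B\gamma/h_0).$$

Since $\beta>2$, we have $\gamma/h_0\to0$ as $\varepsilon\to0$. So A.1 holds for large $\Lambda$ and small $\varepsilon$.

If the derivatives of a function of orders $q$ and $q+1$ are bounded by $M\ell^{-q}$ and $M\ell^{-q-1}$, its Hölder constant is at most $2M\ell^{-\beta}$. The Hölder constant of $f_\Theta$ is therefore at most $C(B/C_1+\kappa r_0^{2-\beta})$. This is below $L$ for large $C_1$ and $r_0$, which proves (16).

After subtracting the known first term of (15), a query at $\theta$ is a linear measurement of $\Theta$ with

$$\Gamma=\big(\gamma\chi_1\theta,\ \tfrac12\chi_2\theta\theta^T\big),\qquad |\Gamma^b|^2\le\gamma^2h_0^2\le C\varepsilon^p,\qquad |\Gamma|^2\le C. \tag{17}$$

From now on, $n$ is the budget of a valid test.

**Step 2: The term $d\varepsilon^{-p}$.** Compare $\Theta=0$, where $\Delta=0$, with the $d$ alternatives in which $A=0$ and $b$ is $\sqrt{2\kappa\rho}$ times a coordinate vector. By (2), each alternative has $\Delta\ge\rho\varepsilon$.

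Let $\mathbb P_0,\mathbb P_1,\dots,\mathbb P_d$ be the laws of the seed and the answers. Validity and Pinsker's inequality give $\mathrm{KL}(\mathbb P_0\|\mathbb P_i)\ge2/9$. The chain rule and (17) give

$$\frac{2d}9\le\sum_{i=1}^d\mathrm{KL}(\mathbb P_0\|\mathbb P_i)=\frac{\kappa\rho}{\sigma^2}\,\mathbb E_0\sum_t|\Gamma_t^b|^2\le Cn\varepsilon^p .$$

The second term in the theorem is $Q^{1-1/k}$ times the first, and $Q\le d$. It remains to treat $k\ge2$, $Q\ge1$ and $d\ge d_0$, for a constant $d_0$ of our choice.

**Step 3: Two priors.** Choose $1<\lambda_-<\lambda_+<\kappa$ with $\rho_{k-1}(\lambda_+/\lambda_-)>\rho$. Lemma 1(ii), applied with $k-1$, gives nodes $\lambda_0,\dots,\lambda_{k-1}$ and weights $\alpha_i$. Rescale the weights so that

$$\tfrac12\sum_{i\text{ odd}}\alpha_i/\lambda_i<1,\qquad \tfrac12\sum_{i\text{ even}}\alpha_i/\lambda_i>\rho. \tag{18}$$

For $t\in[0,\frac\pi2]$, put $w_i(t)=\sqrt{\alpha_i}\sin t$ for even $i$ and $w_i(t)=\sqrt{\alpha_i}\cos t$ for odd $i$. Write $\tilde\lambda_i=\lambda_i-\bar\lambda$. Since $w_iw_i'=(-1)^i\alpha_i\sin t\cos t$, the matched moments give

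$$\sum_iw_iw_i'\,\tilde\lambda_i^{\,j}=0\qquad(0\le j\le k-2). \tag{19}$$

Let $v_0,\dots,v_{k-1}$ be independent $\mathrm N(0,I/d)$ vectors, and set

$$\Theta(t)=\Big(\sum_iw_i(t)v_i,\ \sum_i\tilde\lambda_iv_iv_i^T\Big),\qquad \varsigma=\delta/\sqrt d .$$

Run the test on the loss (15) with parameter $\Theta(t)+\varsigma W$, where $W$ is an independent standard Gaussian. Its overall stopping probability is $S(t)=\mathbb E\,\Phi(\Theta(t))$.

As $d\to\infty$, the Gram matrix of the $v_i$ tends to $I$ in probability. With probability tending to one, the vector part of $\varsigma W$ has norm at most $2\delta$ and its matrix part has operator norm at most $3\delta$.

For orthonormal $v_i$ and $\delta=0$, the eigenvalues of $H$ are the $\lambda_i$ and $\bar\lambda$, and $\Delta_0=\frac\varepsilon2\sum_iw_i^2/\lambda_i$. Fix $\delta$ small, then take $d_0$ large and $\varepsilon_0$ small. By continuity, (16), (18) and Lemma 2(i), each of the following has probability at least $0.99$:

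- At $t=0$, the loss is in $\mathcal F$ and $\Delta\le\varepsilon$.
- At $t=\frac\pi2$, the loss is in $\mathcal F$ and $\Delta\ge\rho\varepsilon$.

Validity then forces

$$S(0)-S(\tfrac\pi2)\ge0.3. \tag{20}$$

**Step 4: Repeated use of Stein's identity.** The function $\Phi$ is smooth, with bounded derivatives of every order. It depends on $A$ only through $A+A^T$. Let $\partial_b$ and $\partial_A$ be the vector and the matrix of partial derivatives. If $G$ is any derivative of $\Phi$, then

$$\nabla_{v_i}\,G(\Theta(t))=w_i\,\partial_bG+2\tilde\lambda_i(\partial_AG)\,v_i .$$

With all derivatives evaluated at $\Theta(t)$, define

$$E_j=\mathbb E\big[\partial_b^T\partial_A^{\,j}\partial_b\Phi\big],\qquad U_{ij}=\mathbb E\big[v_i^T\partial_A^{\,j}\partial_b\Phi\big],$$

where $\partial_A^{\,j}$ is a matrix power. Stein's identity in $v_i$ gives

$$U_{ij}=\frac{w_i}d\,E_j+\frac{2\tilde\lambda_i}d\,U_{i,j+1}.$$

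Start from $S'(t)=\sum_iw_i'U_{i0}$ and iterate $J=\lceil\log d\rceil$ times. By (19), the terms with $j\le k-2$ vanish, leaving

$$S'(t)=\sum_{j=k-1}^{J-1}\frac{2^j}{d^{j+1}}\Big(\sum_iw_iw_i'\tilde\lambda_i^{\,j}\Big)E_j+\sum_iw_i'\Big(\frac{2\tilde\lambda_i}d\Big)^JU_{iJ}. \tag{21}$$

**Step 5: Bounding the expansion.** For a small constant $\vartheta\in(0,1)$, put

$$s_1=Q^{1-1/k}\ge1,\qquad s=\vartheta\,d\,Q^{-1/k}. \tag{22}$$

Suppose $n\le c\,\vartheta\,d^2Q^{-1/k}$. By (17), for small enough $c$ the test has information budget $(s_1,s)$. Also $s\ge\vartheta\sqrt d\ge J$ once $d_0$ is large. The constants below do not depend on $j$, $J$ or $\vartheta$.

For $P(b,A)=b^TA^jb$ and complex $z=(b,A)$, the product rule gives

$$|\nabla P|\le2|A|^j|b|+j|A|^{j-1}|b|^2\le(j+2)\,|b|\,|z|^j .$$

For $k-1\le j<J$, Lemma 4 therefore yields

$$\frac{|E_j|}{d^{j+1}}\le\frac{j+2}{d^{j+1}}\Big(\frac{\sqrt d}\delta\Big)^{j+2}(20s_1)^{1/2}(20s)^{j/2}\le C(C\sqrt\vartheta)^j\,Q^{\frac{k-1-j}{2k}}\le C(C\sqrt\vartheta)^j .$$

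For the remainder, condition on $v_0,\dots,v_{k-1}$ and take $P(b,A)=v_i^TA^Jb$. Here $|\nabla P|\le(J+1)\|v_i\|\,|z|^J$. Since $\mathbb E\|v_i\|\le1$, Lemma 4 gives

$$\frac{|U_{iJ}|}{d^J}\le\frac{J+1}{d^J}\Big(\frac{\sqrt d}\delta\Big)^{J+1}(20s)^{J/2}\le C\sqrt d\,(C\sqrt\vartheta)^J .$$

Insert these bounds into (21), using $|\tilde\lambda_i|\le\kappa$ and $|w_i|,|w_i'|\le C$. For small $\vartheta$,

$$|S'(t)|\le C\sum_{j\ge1}(C\sqrt\vartheta)^j+C\sqrt d\,(C\sqrt\vartheta)^J\le C\sqrt\vartheta+C/\sqrt d .$$

Choosing $\vartheta$ small and then $d_0$ large contradicts (20). Hence

$$n>c\,\vartheta\,d^2Q^{-1/k}=c\,\vartheta\,d^{2-1/k}\varepsilon^{-p/k}.\qquad∎$$

### Proof of Theorem 2

**Lower bound.** At least one query is needed, which settles $k=1$ and bounded $d$. Otherwise, repeat Steps 1 and 3–5 above with $Q$ replaced by $d$ in (22). A test with $n\le\vartheta d^{1-1/k}$ has $n\le\min\{s_1,s\}$. Lemma 4 then applies with $\sigma=0$ and gives the same contradiction.

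**Upper bound.** First suppose that $g^Tw$ and $w^THu$ can be evaluated exactly. Put

$$\Sigma_j=\frac dn\sum_{l=1}^nu_{jl}u_{jl}^T,\qquad y_0=g,\qquad y_{j+1}=H\Sigma_jy_j,\qquad \hat m_j=g^T\Sigma_jy_j .$$

This is (4) without gains, and it takes $O(kn)$ evaluations. For fixed $v,y$, Gaussian fourth moments give

$$\operatorname{Var}(v^T\Sigma_jy)\le\frac2n\|v\|^2\|y\|^2,\qquad \mathbb E\|\Sigma_jy\|^2=\Big(1+\frac{d+1}n\Big)\|y\|^2 .$$

The error telescopes into martingale differences:

$$\hat m_j-m_j=\sum_{i=0}^j(H^{j-i}g)^T(\Sigma_i-I)y_i .$$

With $n=\lceil\eta^{-2}d^{1-1/k}\rceil$ and $j<k$, it follows that

$$\mathbb E(\hat m_j-m_j)^2\le\frac{C\|g\|^4}n\Big(1+\frac{d+1}n\Big)^{k-1}\le C\eta^2\|g\|^4 .$$

Since $\|g\|^2\le2\kappa\Delta_0$, we have $|\hat\Delta-\Delta_0|\le(\tau+C\eta)\Delta_0$ with probability at least $0.9$.

If $\|g\|^2>2\kappa\rho\varepsilon$, both $\Delta$ and $\Delta_0$ exceed $\rho\varepsilon$. Otherwise $|\Delta-\Delta_0|\le C\varepsilon^{1+\nu/2}$. The output rule of Algorithm 1 is therefore valid for small $\eta$ and $\varepsilon_0$.

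Finally, implement each evaluation by $D_1$ or $D_2$ at normalized arguments, and rescale. By Lemma 2 and (6), small enough $h$ and $r$ give errors at most $\eta'\|w\|$ and $\eta'\|w\|\|u\|$, for any prescribed $\eta'\in(0,1)$ and uniformly over $\mathcal F$. Each $\hat m_j$ then changes by at most $\eta'(1+\|g\|^2)$ times a polynomial in the $\|u_{il}\|$ that does not depend on $f$. Choose $\eta'$, depending on $d$ and $\varepsilon$, so that all these changes are below $\eta(\varepsilon+\Delta_0)$ with probability $0.99$. The margin in the output rule absorbs them. ∎

### Proof of Theorem 3

Replacing $f$ by $\theta\mapsto f(\sqrt\varepsilon\,\theta)/\varepsilon$ preserves A.1. We may therefore take accuracy $1$ and noise level $\sigma'=\sigma/\varepsilon$. In this proof, constants depend only on $\kappa$ and $\rho$.

Choose $1<\lambda_-<\lambda_+<\kappa$ and $B>0$ with $2\rho\lambda_-<B^2<2\lambda_+$. Let $\psi\in C^2(\mathbb R)$ vanish on $(-\infty,\delta]$ and satisfy $0\le\psi''\le\lambda_+-\lambda_-$, with equality on the right throughout $[2\delta,\infty)$. For $v\sim\mathrm N(0,I/d)$ and the cutoff $\chi_2$ above, put

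$$f_0(\theta)=\tfrac{\lambda_+}2\|\theta\|^2-B\chi_2(\theta)\,v^T\theta,\qquad f_1(\theta)=f_0(\theta)-\chi_2(\theta)\,\psi(v^T\theta).$$

When $\|v\|\le2$, their Hessians are within $C/\Lambda$ of $\lambda_+I$ and $\lambda_+I-\chi_2\psi''vv^T$, respectively. Take $\Lambda$ and $r_0$ large and $\delta$ small. Whenever $\|v\|$ is close enough to $1$, the following hold:

- Both losses satisfy A.1.
- The gap of $f_0$ is $B^2\|v\|^2/(2\lambda_+)<1$.
- The gap of $f_1$ exceeds $\rho$, because $f_1(Bv/\lambda_-)\to-B^2/(2\lambda_-)$ as $\delta\to0$ and $\|v\|\to1$.

For large $d$, a valid test must therefore have stopping probabilities under the two mixtures that differ by at least $0.3$.

Suppose $n\le\vartheta\sigma'^2d^2$. Under $f_0$, the queries are linear measurements of $W=\sqrt d\,v$, with total information $s\le C\vartheta d$. In the notation of the proof of Lemma 4, $v^T\theta_t$ is conditionally normal given the past. Its mean is $X_{t-1}^T\theta_t/\sqrt d$ and its variance is at most $\|\theta_t\|^2/d$.

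The cutoff $\chi_2$ has bounded support. For small $\vartheta$, the bound (14) at time $t-1$ and the normal tail bound give

$$\mathbb P_0\big(\chi_2(\theta_t)\ne0,\ v^T\theta_t>\delta\big)\le2e^{-cd}.$$

Outside this event, $f_0(\theta_t)=f_1(\theta_t)$. Everywhere, $|f_0-f_1|\le C\|v\|^2$. By the chain rule and Cauchy–Schwarz, the joint laws of $v$, the seed and the answers satisfy

$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)=\frac1{2\sigma'^2}\sum_{t=1}^n\mathbb E_0\big(f_0(\theta_t)-f_1(\theta_t)\big)^2\le Cd^2e^{-cd/2}.$$

For large $d$, Pinsker's inequality contradicts the separation of $0.3$. Hence $n>\vartheta\sigma^2d^2\varepsilon^{-2}$. ∎
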